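# Coordinated replica selection for IRSA with known slot lists: throughput one in log\* D decoding iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the coordinated medium access scheme of Nisioti and Thomos, sensors running Irregular Repetition Slotted ALOHA (IRSA) agree only on how many replicas each of them sends. We ask what this action can achieve if every sensor's random list of slots is drawn in advance and is known during coordination. We consider a collision channel with D slots per frame and ideal interference cancellation. Choosing replica numbers, zero included, then delivers as many packets as assigning listed slots, and max-sum finds an optimal choice. Our main results determine the decoding delay. With a fixed limit of d ≥ 3 replicas and a fixed load below the cuckoo hashing threshold, delivering every packet takes Θ(ln ln D) iterations. With a limit of at least (ln D)⁹ and at most D sensors, delivering N packets takes log\*(D/(D−N+1)) + O(1) iterations, and O(D) replicas suffice. Both laws hold with high probability, and their lower bounds apply to every coordination algorithm.**

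***Index Terms*—Medium Access Control, Irregular Repetition Slotted ALOHA, Coordination Graphs, Max-sum algorithm, matchings, decoding delay**

## I. Introduction

Sensors that share a wireless channel lose throughput and energy to collisions. IRSA [2] reduces this loss by sending several replicas of each packet in random slots and applying successive interference cancellation (SIC) at the receiver. Its throughput can approach one packet per slot, but only with ever more replicas and SIC iterations.

Nisioti and Thomos [1] let the sensors coordinate by running max-sum on a coordination graph (CG). Their action space is unusually narrow: a sensor selects a number of replicas and has no say in where they go. Their CG records the collisions of the previous frame, after which the slots are drawn anew.

This raises a question that appears not to have been studied: *how well can sensors avoid each other through replica numbers alone, if the CG describes the coming frame?* Suppose that each sensor has a random list of slots known in advance, as when positions are generated from a seed. Sending $a$ replicas means using the first $a$ entries. A sensor can then reach a suitable slot only by interfering with every slot listed before it. The resulting collisions might form cycles, on which SIC fails, or long chains, on which it is slow.

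We show that cycles can always be avoided, and we determine how short the chains can be made. Our contributions, for ideal SIC, are:

- an equivalence between selecting replica numbers and bipartite matching, under which max-sum is exact;
- a proof that, for a fixed replica limit $d\ge3$ and a fixed load below the matching threshold, lossless delivery takes $\Theta(\ln\ln D)$ iterations;
- our main result, a law for limits $d\ge(\ln D)^9$ that is tight up to an additive constant. In particular, $D$ sensors can deliver $D$ packets in $D$ slots in $\log^*D+O(1)$ iterations, with a bounded mean number of replicas, and no choice of replica numbers is faster by more than a constant.

Section II reviews earlier work, and Section III defines the model. Section IV establishes the link with matchings. Section V treats a fixed replica limit. Section VI gives the construction for the main result and Section VII its converse. Section VIII concludes.

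## II. Related work

Uncoordinated IRSA approaches throughput one with soliton-like degree distributions [3]. A bounded mean number of replicas keeps its threshold below one [4], and the best threshold reported in [2] for at most eight replicas is 0.938. For LDPC ensembles with a non-vanishing fraction of degree-two nodes, the number of erasure decoding iterations grows at least inversely with the gap to capacity [5]. Parallel peeling of random uniform hypergraphs takes $\Theta(\ln\ln D)$ iterations below the peeling threshold [6]. Section V obtains this order up to the larger matching threshold.

Other schemes structure the replica patterns [7] or schedule the users by feedback [8]. A sensor that could select its slot would need only one replica. Here the lists stay random and only the action of [1] is available.

The exchange argument of Section IV comes from house allocation, where a maximum matching can be made Pareto optimal [9]. We use the known thresholds of cuckoo hashing [10]–[12]. Matchings of minimum total rank have been studied in hashing [13], [14], random assignment [15] and school choice [16]. Exactness of max-sum for matching is due to [17], [18]. What Section IV adds is the connection with SIC. To our knowledge, the least achievable decoding depth has not been studied in any of these settings.

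The iterated logarithm also appears in parallel load balancing [19]. There it counts the communication rounds needed to find an allocation, whereas our bound holds even with full information and unlimited computation. Our proofs borrow witness trees [20], the strategy of iterative absorption [21], and an online matching lemma from [22].

## III. Problem description

There are $C$ sensors, each holding one packet, and $D$ slots. Sensor $i$ has a list $\sigma_i(1),\dots,\sigma_i(d)$ of distinct slots. The lists are independent and uniformly random. When convenient, we extend them to independent uniform permutations of all slots.

A joint action $a\in\{0,\dots,d\}^C$ may depend on all the lists. Sensor $i$ transmits in $\sigma_i(1),\dots,\sigma_i(a_i)$. If $a_i\ge1$, it is *active* and $t_i=\sigma_i(a_i)$ is its *terminal slot*. The silent action $a_i=0$ is absent from [1], and it plays no role when all packets are delivered.

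In one SIC iteration, the receiver decodes every packet that is the only undecoded one in some slot, and then cancels its replicas. An action is *$R$-decodable* if all transmitted packets are decoded within $R$ iterations, and *decodable* if this holds for some $R$. We write $R^*(N)$ for the least number of iterations in which some action delivers at least $N$ packets.

Knowledge of the lists matters. Suppose that an action is independent of them, uses at most $KD$ replicas for a constant $K$, and has $d=o(D)$. Each slot is then empty with probability at least $e^{-K-o(1)}$, so the expected throughput stays bounded away from one.

Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(r+1)=e^{\mathrm{tow}(r)}$ and $\log^*x=\min\{r:\mathrm{tow}(r)\ge x\}$. "With high probability" (w.h.p.) refers to $D\to\infty$. The neighborhood of a vertex set $A$ is denoted by $\Gamma(A)$.

**Definition 1.** An *$R$-layering* of an action with distinct terminal slots is a map $\ell$ from the slots to $\{0,\dots,R\}$ such that, for every active sensor $i$,

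$$\ell(t_i)\ge1\quad\text{and}\quad\ell(\sigma_i(k))<\ell(t_i)\ \text{ for all }k<a_i.$$

**Lemma 1.** An action with an $R$-layering is $R$-decodable. Conversely, suppose that $a$ delivers at least $N$ packets in $R$ iterations. Then some $a'\le a$ with exactly $N$ active sensors has an $R$-layering whose layer 0 consists of the non-terminal slots.

*Proof.* Any other sensor transmitting in $t_i$ has its terminal slot in a higher layer. By induction, sensors with $\ell(t_i)>R-r$ are decoded within $r$ iterations.

For the converse, keep $N$ decoded sensors and silence the others. If $i$ was decoded in iteration $r$, truncate its transmission at a slot $t_i$ from which it was decoded, and put $\ell(t_i)=R+1-r$. These slots are distinct. Give layer 0 to all others. If $i$ transmits in $t_j$ with $j\ne i$, then $i$ was decoded strictly before $j$, so $\ell(t_j)<\ell(t_i)$. □

## IV. Coordination graphs, matchings and max-sum

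Our CG joins sensor $i$ to slot $\sigma_i(k)$ by an edge of *rank* $k$. A matching defines an action: each matched sensor sends as many replicas as the rank of its edge, and the others are silent. For an integer $\lambda\ge2$, keep the edges of rank $k<\lambda$ and give them weight $\lambda-k$. We call a matching of maximum total weight *$\lambda$-optimal*.

**Theorem 2.** For every realization of the lists:

(a) $N$ packets can be delivered if and only if the CG has a matching of size $N$. The least number of replicas needed is the least total rank of such a matching.

(b) Every $\lambda$-optimal matching defines a $\lambda$-decodable action.

*Proof.* (a) Lemma 1 gives necessity and the lower bound on the number of replicas. Now take a matching of size $N$ and least total rank. Draw an arc $i\to j$ when $t_j$ precedes $t_i$ in the list of $i$. Rotating the slots along a directed cycle would lower the total rank, so there is no such cycle. Let $\ell(t_i)$ be the number of vertices on a longest path starting at $i$, and let $\ell=0$ elsewhere. This is a layering.

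(b) By Egerváry's theorem and complementary slackness [25], there are integers $y_i,p_s\ge0$, vanishing at unmatched vertices, such that

$$y_i+p_{\sigma_i(k)}\ge\lambda-k,\tag{1}$$

with equality on matched edges. Hence $p_s\le\lambda-1$, and $p_{\sigma_i(k)}>p_{t_i}$ for $k<a_i$. Thus $\ell=\lambda-p$ is a $\lambda$-layering. □

For fixed $d\ge3$ and $C=\lfloor GD\rfloor$, there is a threshold $c_d<1$ such that a matching covering all sensors exists w.h.p. if $G<c_d$, and w.h.p. does not exist if $G>c_d$ [10]–[12]. Here $c_3\approx0.918$, $c_4\approx0.977$ and $c_8>0.999$. For $C=d=D$, the expected least total rank of a perfect matching is at most $(2+o(1))D$ [15]. Theorem 2 therefore gives the following.

**Corollary 3.** For fixed $d\ge3$, the load threshold for lossless delivery is $c_d$. For $C=d=D$, throughput one is always achievable, with at most $2+o(1)$ replicas per packet in expectation.

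Although decodability is a global constraint, Theorem 2(b) lets max-sum ignore it. Add independent uniform noise from $(0,1/C)$ to the edge weights, obtaining weights $w_{is}$. Give each sensor the weight of its terminal edge as utility, or zero if it is silent. Give each slot utility $-\infty$ if two sensors terminate there, and zero otherwise.

**Proposition 4.** Started from zero messages, synchronous max-sum almost surely settles, after finitely many steps, on the action of a $\lambda$-optimal matching.

*Proof.* The perturbed optimum $M$ is almost surely unique. It is $\lambda$-optimal because the noise on any matching totals less than one. In terms of message differences, max-sum is the recursion

$$x^{t+1}_{u\to v}=\max\Big\{0,\max_{v'\in\Gamma(u)\setminus\{v\}}\big(w_{uv'}-x^t_{v'\to u}\big)\Big\},\qquad x^0=0.$$

By [18], if the matching linear program has a unique optimum and it is integral, as here, then for large $t$ the sum $x^t_{i\to s}+x^t_{s\to i}$ is below $w_{is}$ on $M$ and above it off $M$. Sensor $i$ decides whether to terminate at $s$ by comparing $w_{is}$ with $x^{2t+1}_{i\to s}+x^{2t}_{s\to i}$. Two steps of the recursion preserve order, so $x^{2t}\le x^{2t+1}$. This mixed sum therefore lies between the sums at times $2t$ and $2t+1$. □

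## V. Decoding delay under a fixed replica limit

**Theorem 5.** Fix $d\ge3$ and $0<G<c_d$. Let $C=\lfloor GD\rfloor$ and $\lambda=\lceil20d\ln\ln D\rceil$. W.h.p., every $\lambda$-optimal matching covers all sensors, and

$$\log_{d-1}\ln D-O(1)\le R^*(C)\le\lambda.$$

Thus max-sum attains both the optimal load threshold and the optimal order of delay.

### A. Achievability

Let $I$ be the weighted CG, and let $W(\cdot)$ denote the maximum weight of a matching. Call a slot $s$ *costly* in a subgraph $H$ if $W(H)-W(H-s)>\lambda/10$. Fix $\varepsilon>0$ such that $d\,4^d(2\varepsilon)^{2/5}\le1/e$.

**Lemma 6.** W.h.p.:

(a) every $H$ obtained from $I$ by deleting at most $\ln^2D$ vertices has fewer than $\varepsilon D$ costly slots;

(b) every set $A$ of at most $\ln^2D$ sensors has $|\Gamma(A)|\ge7|A|/4$.

*Proof.* (a) Choose $\theta>0$ with $G+\theta<c_d$, and add $n_1=\lfloor\theta D\rfloor$ independent random sensors. A maximum matching of the enlarged graph misses $o(D)$ sensors in expectation. By Markov's inequality, w.h.p. this also holds for the conditional expectation given $I$. Fix such an $I$ and any $H$ as in the statement. Adding the new sensors to $H$ increases $W$, in expectation, by at least

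$$(\lambda-d)(C+n_1-o(D))-\lambda C=\lambda(n_1-o(D)).\tag{2}$$

The function $W$ is submodular in the set of sensors [23], so this increase is at most the sum of the increases caused by the new sensors separately. Each of these is at most $\lambda$, and at most $9\lambda/10$ if all slots of that sensor are costly. If $H$ had at least $\varepsilon D$ costly slots, the latter event would have probability at least $\varepsilon^d/2$. The expected increase would then be at most $\lambda n_1(1-\varepsilon^d/20)$, contradicting (2).

(b) Expose the first three entries of $r$ given lists. Each repeats an earlier entry with conditional probability at most $4r/D$, and a violation needs more than $5r/4$ repeats. The union bound is

$$\sum_{1\le r\le\ln^2D}\big[8D(4r/D)^{5/4}\big]^r=o(1).\qquad\square$$

*Proof of the upper bound in Theorem 5.* By Theorem 2(b), it suffices to prove the covering claim. Assume the conclusions of Lemma 6, and suppose that a $\lambda$-optimal matching misses a sensor $i_1$. Take $y,p$ as in (1), so that $y_{i_1}=0$.

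If $y_i\le z<\lambda-d$, every slot listed by $i$ has $p_s\ge\lambda-d-z>0$. It is therefore matched, and its partner $i'$ has $y_{i'}\le z+d$.

Put $n=\lceil2\ln D\rceil$ and $h=\lceil\log_{7/4}n\rceil$. For large $D$, we have $d(h+1)\le\lambda/10$. Let $A_0=\{i_1\}$, and let $A_{j+1}$ consist of $i_1$ and the partners of the slots in $\Gamma(A_j)$. These sets increase, and $y\le jd$ on $A_j$ for $j\le h$. Lemma 6(b) gives $|A_h|\ge n$.

Explore these sensors breadth-first: scan the list entries in order, and append the partner of the scanned slot if it is new. Let $i_1,\dots,i_n$ be the first $n$ sensors found and $S$ the set of slots they list. Then $|S|\ge7n/4$, and $p_s\ge9\lambda/10$ on $S$.

Let $I'$ be $I$ without these $n$ sensors. We have $W(I')\ge W(I)-n\lambda$. Weak duality gives $W(I'-S)=W(I-S)\le W(I)-\sum_{s\in S}p_s$. Hence

$$W(I')-W(I'-S)\ge\lambda\big(9|S|/10-n\big).$$

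Delete the slots of $S$ from $I'$ in order of appearance. Each deletion loses at most $\lambda$, and at most $\lambda/10$ unless the slot is costly at that time. So at least $4|S|/5-n\ge2n/5$ deletions are *bad*, meaning that they remove a costly slot from a graph with fewer than $\varepsilon D$ costly slots.

We now bound the probability that such a witness exists. There are at most $D^n$ sequences of sensors. Every sensor after the first is linked to an earlier entry that coincides with one of its own. The earlier entries used form an increasing sequence among $dn$ positions, so there are at most $(d2^d)^n$ link patterns. Each occurs with probability $D^{-(n-1)}$.

Fix a sequence and a pattern, and condition on $I'$ and on the links. Each remaining entry, exposed in turn, is uniform over at least $D-d$ slots. It therefore causes a bad deletion with conditional probability at most $2\varepsilon$. Altogether, a witness exists with probability at most

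$$D\,(d2^d)^n\,2^{dn}(2\varepsilon)^{2n/5}\le De^{-n}\le1/D.\qquad\square$$

### B. Converse

*Proof of the lower bound in Theorem 5.* Define $\beta_0=1$ and $\beta_j=G2^{-j-3}(\beta_{j-1}/2)^{d-1}$. Then $\ln(1/\beta_j)=\Theta((d-1)^j)$ for $j\ge1$. The largest $h$ with $\beta_h\ge D^{-1/4}$ is thus $\log_{d-1}\ln D+O(1)$.

Take disjoint batches of $\lfloor C2^{-j}\rfloor$ sensors, for $j=1,\dots,h+1$. Let $B_0$ contain all slots. Call a sensor *$j$-trapped* if all its entries after the first lie in $B_{j-1}$. Let $B_j$ be the set of first entries of the $j$-trapped sensors in batch $j$.

Suppose that $j\le h$ and $|B_{j-1}|\ge\beta_{j-1}D$. A sensor in batch $j$ is $j$-trapped with a prescribed first entry with probability at least $(\beta_{j-1}/2)^{d-1}/D$. The conditional mean of $|B_j|$ is therefore at least $2\beta_jD$. By the bounded differences inequality, $|B_j|\ge\beta_jD$ except with probability $e^{-\Omega(\sqrt D)}$.

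Each sensor of batch $h+1$ is then $h$-trapped with first entry in $B_h$ with probability at least $\beta_h^2\ge D^{-1/2}$. This batch has $\Omega(D/\ln D)$ members. So w.h.p. two $h$-trapped sensors share their first entry.

Suppose that all packets are delivered in $R$ iterations, and take the layering of Lemma 1. We claim that a $j$-trapped sensor that does not terminate at its first entry terminates in a layer at most $R-j+1$. This is clear for $j=1$. For $j>1$, its terminal slot $s$ is the first entry of a different, $(j-1)$-trapped sensor. That sensor must terminate later in its list, in a layer above $\ell(s)$ and at most $R-j+2$. This proves the claim.

The claim applies to at least one of the two $h$-trapped sensors, so $R\ge h$. □

## VI. Delay reduction

### A. Motivation

For fixed $d$ and $C\le D$, a constant fraction of the slots is listed by nobody, so throughput one needs a growing replica limit. A polylogarithmic limit suffices, and it also makes the delay far smaller.

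**Theorem 7.** There is an absolute integer constant $K$ with the following property. Let $1\le N\le C\le D$ and $(\ln D)^9\le d\le D$, and put $X=D/(D-N+1)$. Then w.h.p., uniformly in $N$, $C$ and $d$,

$$\log^*X-K\le R^*(N)\le\log^*X+K.$$

The upper bound is achieved by an action with at most $KD$ replicas in total. The lower bound holds for every $d$.

**Corollary 8.** Let $C=D$ and $(\ln D)^9\le d\le D$, and fix $R>K$. W.h.p., the least fraction of packets left undelivered after $R$ iterations lies between $1/\mathrm{tow}(R+K+2)$ and $1/\mathrm{tow}(R-K)$.

The corollary follows by taking $N=D-\lfloor D/\mathrm{tow}(r)\rfloor$ for $r=R+K+2$ and for $r=R-K$.

This section proves the upper bound. By silencing sensors, we may assume that $C=N$. We build the layers from the bottom up, while postponing the decision of which sensors are left for the higher layers. Having $m$ alternatives for each leftover sensor lets one layer fill all but an $e^{-\Omega(m)}$ fraction of the remaining slots. Alternating paths in that layer then supply $e^{\Omega(m)}$ alternatives for the next one.

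### B. Two lemmas on bipartite graphs

**Lemma 9.** Let each of $u\le v$ left vertices choose $m\ge40$ independent uniform neighbors among $v$ right vertices. Except with probability at most $10\min\{1/v,e^{-m/10}\}$:

(a) $|\Gamma(A)|\ge2|A|$ for every left set with $|A|\le v/4$;

(b) a maximum matching covers all left vertices, or misses at most $e^{-m/20}v$ right vertices.

*Proof.* For $r\le v/4$, some set of size $r$ violates (a) with probability at most

$$\binom vr\binom v{2r}(2r/v)^{mr}\le\big[2e^3(2r/v)^{m-3}\big]^r\le(2r/v)^{(m-9)r}.$$

These terms sum to at most $\min\{8/v,2^{10-m}\}$.

Suppose that (a) holds and (b) fails. The deficiency form of Hall's theorem gives a set $A$ with $|\Gamma(A)|<|A|$ that has $b>e^{-m/20}v$ non-neighbors on the right. Then $|A|>v/4$, and fewer than $b$ left vertices lie outside $A$. For a given $b$, this has probability at most

$$(ev/b)^{2b}e^{-mb/4}\le e^{-mb/10}.$$

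The sum over $b$ is at most $2e^{-m/10}$, which is at most $2/v$ if $m\ge10\ln v$. If $m<10\ln v$, then $b\ge\sqrt v$, and the sum is again at most $2/v$. □

The next lemma is due to Feldman, Friedman and Pippenger [22]. We include its proof.

**Lemma 10.** Let $n\ge1$, and suppose that $|\Gamma(A)|\ge2|A|$ for all left sets with $|A|\le2n$. If up to $n$ distinct left vertices are requested adaptively, each can be given a previously unused neighbor at the time of its request.

*Proof.* Let $P$ be the set of served vertices and $Z$ the set of used neighbors. The function $\phi(A)=|\Gamma(A)\setminus Z|-|A\setminus P|$ is submodular. We maintain $\phi(A)\ge0$ for $|A|\le2n$, and call such a set tight if $\phi(A)=0$. Since $\phi(A)\ge|A|-n$, tight sets have size at most $n$. By submodularity, they are closed under union.

When $x$ is requested, let $T$ be the union of the tight sets not containing $x$. Since $\phi(T\cup\{x\})\ge0$, the vertex $x$ has a neighbor outside $\Gamma(T)\cup Z$. Using this neighbor preserves the invariant. □

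### C. Pools

We reveal each list only up to a pointer $b_i$. Given everything revealed, the unrevealed parts are independent and uniformly ordered. A slot is *closed* once it has been given a layer, and *open* before that.

A sensor whose revealed entries are all closed *advances* by moving its pointer to its first open slot. If $v$ slots are open, symmetry shows that this slot is uniform among them and independent of the pointer increment. Moreover,

$$\Pr(\text{increment}>r)\le e^{-rv/D},\qquad r=0,1,2,\dots\tag{3}$$

**Definition 2.** A *state* with parameters $(R,v,q,E,B)$ has $v$ open slots, closed slots in layers $1,\dots,R$, and $u=v-(D-C)$ disjoint *pools* of $q$ sensors each. It satisfies two conditions.

1. All revealed entries of pooled sensors are closed.
2. Whenever one sensor is selected from each pool, the unselected sensors can be assigned bijectively to the closed slots, so that each sensor's slot has a higher layer than all earlier entries of its list, which are closed. The ranks of these assignments, together with the pointers of the selected sensors, are each at most $B$ and sum to at most $E$.

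**Lemma 11.** For each fixed $q\ge2$ there is a constant $L$ such that, w.h.p., we can construct a state with pool size $q$, $R=L$, $v\ge3^{-L}D$, $E=2LD$ and $B=O(\ln D)$.

*Proof.* Initially all slots are open and all sensors wait. In round $j=1,\dots,L$, every waiting sensor advances. Each slot that is hit is closed with layer $j$ and given to one of the sensors that hit it, which stops waiting.

Consider a round with $u\le v$ waiting sensors. The expected number of slots hit is at least $(1-1/e)u$, and the expected number not hit is at least $v(1-1/v)^v$. By bounded differences, w.h.p. $u\le2^{-j}D$ and $v\ge3^{-j}D$ after each round $j$. By (3), the increments in a round have total mean at most $D$ and total variance $O(D)$. So w.h.p. they sum to at most $2D$, and each is $O(\ln D)$.

We claim that any $r$ sensors still waiting at the end hit at least $qr$ distinct slots in the first $2q$ rounds. Put $\beta=3^{-2q}$ and $\gamma=e4^q\beta^{-q}$. Choose $L\ge2q$ with $\gamma2^{-L}\le1/2$.

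Fix $r$ sensors and expose their hits first in each round. While $v\ge\beta D$, a hit repeats an earlier hit of these sensors with conditional probability at most $r/(\beta D)$. A violation needs more than $qr$ repeats among $2qr$ hits. The union bound is

$$\sum_{1\le r\le2^{-L}D}\Big[\frac{eD}{r}\,4^q\Big(\frac r{\beta D}\Big)^q\Big]^r\le\sum_{1\le r\le2^{-L}D}(\gamma r/D)^r=O(1/D).$$

By Hall's theorem, each waiting sensor can reserve $q$ of the slots it hit, with no slot reserved twice. The holders of these slots form its pool. When one holder is selected, the waiting sensor takes over that holder's slot. Both conditions of Definition 2 follow. □

### D. Adding one layer

*Proof of the upper bound in Theorem 7.* Start from Lemma 11 with a sufficiently large absolute constant $q=q_0$. If there are no pools, we are done. Otherwise, repeat the following stage.

1) Put $m=\min\{\lfloor q^{1/3}\rfloor,\lceil21\ln D\rceil\}$ and $g=\lfloor q/m\rfloor\ge m^2$. Form $m$ disjoint groups of size $g$ in each pool, and let their members advance. The *delegate* of a group is its member with the least increment, with ties broken by index.

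2) Join each pool to the open slots reached by its $m$ delegates. These slots are independent and uniform, so Lemma 9 applies. Assume its conclusions. Take a maximum matching $M$, and close its slots with layer $R+1$.

3) If $M$ covers all pools, select from each pool a delegate that realizes its edge, and assign it to that slot. Condition 2 assigns everybody else. This gives an action with an $(R+1)$-layering, and we stop.

4) Otherwise, $M$ misses $u'\ge1$ pools and $v'=u'+D-C\le e^{-m/20}v$ slots. Put $q'=\lfloor v/(8v')\rfloor$. From each unmatched pool $x_0$, build an alternating path

$$x_0,\ s_1,\ x_1,\ \dots,\ s_{q'-1},\ x_{q'-1},\qquad\{s_r,x_r\}\in M,$$

so that the paths are vertex-disjoint. Each path yields a new pool, consisting of one delegate from each of its $q'$ pools.

*The paths exist.* Apply Lemma 10 with $n=\lfloor v/8\rfloor$. Request $x_r$, receive $s_{r+1}$, and let $x_{r+1}$ be its partner in $M$. This partner exists, since $M$ has no augmenting path. The slots received are distinct and the starting pools are unmatched, so no pool occurs twice. Fewer than $u'q'\le v/8$ requests are made.

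*The result is a state.* Since there is no augmenting path, every slot adjacent to a pool on a path is matched, and is now closed. This gives Condition 1.

For Condition 2, suppose that the sensor selected from a new pool belongs to $x_r$. Rematch $x_0,\dots,x_{r-1}$ to $s_1,\dots,s_r$, which frees $x_r$. Do this on every path. For each old pool that is now matched, assign a delegate realizing its edge to that slot. All earlier entries of this delegate lie in layers at most $R$. Exactly one sensor has been taken from each old pool, so the old Condition 2 assigns the rest.

In step 3 or 4, $E$ grows by at most the sum, over the pools, of the largest delegate increment in the pool. Likewise, $B$ grows by at most the largest delegate increment.

*Number of stages.* If $m=\lceil21\ln D\rceil$, then $e^{-m/20}v<1$ and the stage is final. A non-final stage therefore has $m=\lfloor q^{1/3}\rfloor$ and $q=O(\ln^3D)$. Since $q'\ge\lfloor e^{m/20}/8\rfloor$ and $q_0$ is large, it satisfies

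$$q'\ge\exp(q^{1/4})\ge16q^2,\qquad q'v'\ge v/16.\tag{4}$$

Put $z=q^{1/4}/8$, which is at least 3 for large $q_0$. Then $z'\ge e^{2z}/8\ge e^z$. After $j$ non-final stages, the pool size is thus at least $\mathrm{tow}(j)$. On the other hand, $v'\ge D-C+1$ gives $q'\le X$. Hence there are at most $\log^*X$ non-final stages and at most $L+1+\log^*X$ layers.

*Number of replicas.* By (4), $vq^2$ never decreases, so it stays $\Omega(D)$. Non-final stages thus have $v=\Omega(D/\ln^6D)$. By (4) and Lemma 11, every stage then has $qv=\Omega(D/\ln^6D)$. Consequently,

$$\mu:=D/(gv)=O(\ln^7D).$$

The delegate increments $Y$ of a stage are conditionally independent. By (3), each $Y-1$ is stochastically dominated by an exponential variable of mean $\mu$. Except with probability $1/D$, all these increments are at most $1+2\mu\ln D=O(\ln^8D)$. Summing over the stages gives $B=o(\ln^9D)$, so the action respects the limit $d$.

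Let $V$ be the sum of $Y-1$ over all delegates of a stage. Its mean is at most $mv\mu\le D/m$, and its variance is at most $2mv\mu^2$. Chebyshev's inequality gives

$$\Pr(V>2D/m)\le\frac{2m^3}{g^2v}\le\frac{2m\mu}{D}=O\Big(\frac{\ln^8D}{D}\Big).$$

Outside this event, the stage adds at most $v+2D/m$ to $E$. Over the non-final stages, $v$ decreases and $m$ increases at least geometrically. Hence $E=O(D)$.

*Failure probability.* If $v<\sqrt D$, then $vq^2=\Omega(D)$ forces $m=\lceil21\ln D\rceil$ for large $D$. So Lemma 9 fails with probability at most $10/\sqrt D$ in every stage. Each stage therefore fails with conditional probability $O(D^{-1/2})$, and there are at most $\log^*D+1$ stages. Lemma 1 completes the proof. □

## VII. Optimality analysis

The obstruction to faster decoding comes from unpopular slots. If every slot is to deliver a packet, a slot that heads no list cannot lie in layer 1. Among such slots, one that no sensor reaches first cannot lie in layer 2, and so on. We show that this process survives for $\log^*X-O(1)$ steps, whichever slots are given up.

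*Proof of the lower bound in Theorem 7.* By enlarging $K$, we may assume that $X$ exceeds a large absolute constant. In particular, $N\ge D/2$. Extend the lists to permutations.

For a set $J$ of $D-N$ slots, let $F_1$ be its complement. Given a nonempty $F_j$, let every sensor mark the first slot of $F_j$ in its list, and let $F_{j+1}$ be the set of unmarked slots of $F_j$. If $F_j$ is empty, so is $F_{j+1}$.

Suppose that $N$ packets are delivered in $R$ iterations. Take the layering of Lemma 1, and let $J$ be its layer 0. We claim that $\ell\ge j$ on $F_j$. This holds for $j=1$. Assume it for $j$, and let $s\in F_j$ have layer exactly $j$. The sensor terminating at $s$ lists only slots of lower layers before it, and none of these is in $F_j$. It therefore marks $s$, which proves the claim for $j+1$. Hence

$$F_r\ne\emptyset\quad\Longrightarrow\quad R\ge r.\tag{5}$$

Now fix $J$ in advance, and reveal each list only up to its current mark. No revealed entry lies in $F_{j+1}$. Given the past, the next $C$ marks are thus independent and uniform in $F_{j+1}$.

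Put $x_1=2$ and $x_{j+1}=e^{4x_j}$, and let $r$ be the largest index with $x_r\le\sqrt X$. Suppose that $j<r$ and $f=|F_j|\ge D/x_j$. Then $f\ge2$, and the conditional mean of $|F_{j+1}|$ is at least

$$f(1-1/f)^D\ge(D/x_j)\,e^{-2x_j}\ge2D/x_{j+1}.$$

The indicators of empty bins are negatively associated, so they obey the Chernoff bound [24]. It follows that $|F_{j+1}|<D/x_{j+1}$ has conditional probability at most $\exp(-D/(4x_{j+1}))$. Since $|F_1|\ge D/2$,

$$\Pr(F_r=\emptyset)\le r\exp\big(-D/(4\sqrt X)\big).$$

There are at most $(eX)^{D/X}$ choices of $J$. For large $X$, the probability that some choice gives $F_r=\emptyset$ is at most

$$r\exp\Big(\frac{D\ln(eX)}X-\frac D{4\sqrt X}\Big)\le r\exp\Big(-\frac{D}{8\sqrt X}\Big)\le re^{-\sqrt D/8}=o(1).$$

By (5), w.h.p. $R^*(N)\ge r$.

Finally, induction gives $5x_j\le\mathrm{tow}(j+1)$. Since $x_{r+1}>\sqrt X$, we get $\mathrm{tow}(r+3)>e^{\sqrt X}\ge X$. Thus $r\ge\log^*X-3$. □

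## VIII. Conclusions and Future Work

When the slot lists are known and SIC is ideal, restricting sensors to choosing replica numbers costs no throughput, and its cost in decoding delay is very small. With a fixed limit $d\ge3$ and a fixed load below $c_d$, lossless delivery takes $\Theta(\ln\ln D)$ iterations, and max-sum achieves this order. With $d\ge(\ln D)^9$ and as many sensors as slots, throughput one takes $\log^*D+O(1)$ iterations and a bounded mean number of replicas.

These delay laws are asymptotic. The constant $K$ is large, we have run no simulations, and the cost of exchanging coordination messages is not counted. The construction of Section VI proves existence, and we do not claim that max-sum finds it. It remains open whether an efficient distributed algorithm attains the $\log^*$ law, whether $d=O(\ln D)$ suffices for it, and whether it is compatible with a nearly minimal number of replicas.

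## References

[1] E. Nisioti and N. Thomos, "Robust coordinated reinforcement learning for MAC design in sensor networks," *IEEE J. Sel. Areas Commun.*, 2019.

[2] G. Liva, "Graph-based analysis and optimization of contention resolution diversity slotted ALOHA," *IEEE Trans. Commun.*, 2011.

[3] K. R. Narayanan and H. D. Pfister, "Iterative collision resolution for slotted ALOHA: An optimal uncoordinated transmission policy," in *Proc. ISTC*, 2012.

[4] E. Paolini, G. Liva, and M. Chiani, "Coded slotted ALOHA: A graph-based method for uncoordinated multiple access," *IEEE Trans. Inf. Theory*, 2015.

[5] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," *IEEE Trans. Inf. Theory*, 2009.

[6] J. Jiang, M. Mitzenmacher, and J. Thaler, "Parallel peeling algorithms," in *Proc. SPAA*, 2014.

[7] E. Paolini, G. Liva, and A. Graell i Amat, "A structured irregular repetition slotted ALOHA scheme with low error floors," in *Proc. IEEE ICC*, 2017.

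[8] J. Kang and W. Yu, "Minimum feedback for collision-free scheduling in massive random access," *IEEE Trans. Inf. Theory*, 2021.

[9] D. J. Abraham, K. Cechlárová, D. F. Manlove, and K. Mehlhorn, "Pareto optimality in house allocation problems," in *Proc. ISAAC*, 2004.

[10] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh, and M. Rink, "Tight thresholds for cuckoo hashing via XORSAT," in *Proc. ICALP*, 2010.

[11] N. Fountoulakis and K. Panagiotou, "Sharp load thresholds for cuckoo hashing," *Random Struct. Algorithms*, 2012.

[12] A. Frieze and P. Melsted, "Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables," *Random Struct. Algorithms*, 2012.

[13] R. L. Rivest, "Optimal arrangement of keys in a hash table," *J. ACM*, 1978.

[14] G. H. Gonnet and J. I. Munro, "Efficient ordering of hash tables," *SIAM J. Comput.*, 1979.

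[15] R. Parviainen, "Random assignment with integer costs," *Combin. Probab. Comput.*, 2004.

[16] J. Ortega and T. Klein, "The cost of strategy-proofness in school choice," arXiv:2204.07255.

[17] M. Bayati, D. Shah, and M. Sharma, "Max-product for maximum weight matching: Convergence, correctness, and LP duality," *IEEE Trans. Inf. Theory*, 2008.

[18] S. Sanghavi, D. Malioutov, and A. Willsky, "Belief propagation and LP relaxation for weighted matching in general graphs," *IEEE Trans. Inf. Theory*, 2011.

[19] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," in *Proc. STOC*, 2011.

[20] B. Vöcking, "How asymmetry helps load balancing," *J. ACM*, 2003.

[21] B. Barber, S. Glock, D. Kühn, A. Lo, R. Montgomery, and D. Osthus, "Minimalist designs," *Random Struct. Algorithms*, 2020.

[22] P. Feldman, J. Friedman, and N. Pippenger, "Wide-sense nonblocking networks," *SIAM J. Discrete Math.*, 1988.

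[23] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Res. Logist. Quart.*, 1962.

[24] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.

[25] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, ch. 17.
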